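\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tP}{\tilde P}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\tl}{\tilde\ell}

\begin{document}
\title{A phase transition for equilibrium existence in repeated games on infinite graphs with dependent types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated games whose players are the vertices of an infinite, connected, locally finite graph. Types are static and private, and form a positive Markov random field. Actions are public, type and action sets are finite, each reward involves finitely many players, and public randomization is allowed. Suppose no public signaling can give the common belief a nontrivial tail $\sigma$-field. Then every game with finite horizon or summable rewards has a perfect Bayesian equilibrium, sequentially rational at almost every history reached by finitely many deviations. If one round of signaling can produce such a tail, then some two-period game of bounded range has no exact Nash equilibrium. We obtain a characterization of the priors for which all two-period games have equilibria. For ferromagnetic Ising types we find the exact thresholds. On $\Z^d$ with the symmetric prior, every game has an equilibrium if and only if $\beta\le\beta_c$. On the $d$-regular tree with the broadcast prior, the condition is the Kesten--Stigum bound $(d-1)\tanh^2\beta\le1$. On the square lattice with a ray attached, nonexistence survives all small uniform perturbations of the rewards. For every prior, existence is restored if the public signal may depend on tail events of the types.
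\end{abstract}

\section{Introduction}

Grossman and Stiglitz~\cite{GS} observed that a market may have no equilibrium when information is costly. If traders pay for information, prices reveal it and paying is pointless. If nobody pays, paying is profitable. We show that a similar cycle can arise when players interact only locally on a network, and that its presence is decided by a phase transition in the distribution of their types.

Dynamic games with private types and public actions are usually analyzed through the common belief. Sequential decompositions based on it were given for independent types in~\cite{VSA,OTT}, and for dependent types in~\cite{Va,HA}. Vasal~\cite{Va} treats static, arbitrarily correlated types, and proposes as a next step games on graphs in which neighbors have correlated types. With finitely many players, belief-based equilibria can fail to exist~\cite{TST}, but a perfect Bayesian equilibrium (PBE) always exists~\cite{KW}. A theory that does not depend on the size of the network would work on the infinite graph. This raises two questions. Does the infinite game have an equilibrium? Do equilibria of large finite networks converge to one?

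The known existence theorems do not settle this. Peleg~\cite{Pe} treats one-shot games with infinitely many players. Mossel, Sly and Tamuz~\cite{MST} study learning games on infinite graphs in which each player sees only her neighbors. Neuman and Tuschmann~\cite{NT} obtain existence and correlation decay on sparse graphs under a contraction condition, and~\cite{RTZ} relates network geometry to common learning from locally shared signals. When the actions of infinitely many players are public, there is a continuum of histories. For continuous games without private information, Harris, Reny and Robson~\cite{HRR} showed that public randomization restores existence. With private information, the general theories use approximate equilibria~\cite{MR}, or assumptions that exclude exact observation of a continuum of actions~\cite{GMP}.

In this paper we identify the obstruction. Along a sequence of growing networks, the players who signal can move off to infinity while what they reveal remains relevant nearby. We prove the following for positive Markov random field priors.
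\begin{enumerate}
\item Limits of finite-network equilibria are always equilibria once a public signal may report on tail events of the types. If signaling cannot create long-range order, ordinary public randomization suffices (Theorem~\ref{th:exist}).
\item If one round of signaling can create long-range order, some two-period game of bounded range has no Nash equilibrium. For two-period games the criterion is therefore exact (Theorem~\ref{th:non}).
\item For Ising types, the threshold is the critical temperature on $\Z^d$ with the symmetric prior, and the Kesten--Stigum bound on regular trees with the broadcast prior (Theorem~\ref{th:ising}).
\item On one decorated lattice, nonexistence holds for an open set of rewards (Theorem~\ref{th:robust}).
\end{enumerate}
To our knowledge, these are the first results that tie equilibrium existence to a Gibbs phase transition.

Several tools are borrowed. The weak limit with public signals follows the idea of~\cite{HRR}. The counterexample uses matching-pennies gadgets of the kind in~\cite{DGP}, and the change of measure of~\cite{My} that removes dependence between types. That conditioning can create a phase transition is due to Rebeschini and van Handel~\cite{RvH}. The Ising results use the inequality of Ding, Song and Sun~\cite{DSS} and a form of information percolation~\cite{PW}.

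Section~\ref{sec:model} gives the model and Section~\ref{sec:struct} describes the common belief. Section~\ref{sec:main} states the theorems. Sections~\ref{sec:rem} and~\ref{sec:concl} contain remarks and the conclusion. Proofs are in the appendices.

\subsection{Notation}
Subscripts denote time. Superscripts denote players or sets of players, so that $x^\Lambda=(x^j)_{j\in\Lambda}$. We write $\Delta(S)$ for the probability measures on $S$, and $|\cdot|$ for the Euclidean norm. A function is \emph{local} if it depends on finitely many coordinates. Products carry the product topology, and all strategies and kernels are Borel measurable.

\section{General model}
\label{sec:model}

The players are the vertices of an infinite, connected, locally finite graph $G=(V,E)$. Fix finite sets $\Lambda_n\uparrow V$. Player $i$ privately knows her type $x^i$, which lies in a finite set $\cX$ and never changes.

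Each edge carries a potential $\psi_{ij}:\cX^2\to(0,\infty)$. For \emph{fields} $\ell^j:\cX\to(0,\infty)$ and a finite set $\Lambda$, let $\Pi^\ell_\Lambda(\cdot|x)$ be the law on configurations $y$ equal to $x$ outside $\Lambda$ given by
\[
\Pi^\ell_\Lambda(y|x)\ \propto\prod_{ij\in E,\ \{i,j\}\cap\Lambda\ne\emptyset}\psi_{ij}(y^i,y^j)\ \prod_{j\in\Lambda}\ell^j(y^j).
\]
A measure $\nu$ on $\cX^V$ is a \emph{Gibbs measure with fields $\ell$} if these kernels are its conditional laws given $x^{V\setminus\Lambda}$. The prior $Q$ is any Gibbs measure with $\ell\equiv1$. This is what we mean by a positive Markov random field.

The tail $\sigma$-field is $\bigcap_n\sigma(x^{V\setminus\Lambda_n})$. For a Gibbs measure $\nu$, the following are equivalent~\cite[Ch.~7]{Ge}: its tail is trivial; it is extreme among the Gibbs measures with the same fields; and $\Pi^\ell_{\Lambda_n}f\to\nu(f)$ in $L^1(\nu)$ for every local $f$.

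A \emph{game} has a horizon $T\le\infty$, finite action sets $\cA^i_t$, and rewards $R^i_t(x,a_t)$ with $\sum_t\|R^i_t\|_\infty<\infty$. The rewards of player $i$ involve the types and current actions of a finite set of players. The game has \emph{bounded range} if these sets lie within a fixed distance of $i$. Each player maximizes her expected total reward. Actions are simultaneous and are then observed by everyone.

Before period $t$, a signal $z_t$ with values in a Polish space is announced. A \emph{public device} draws it from a kernel $\kappa_t(\cdot|z_{1:t-1},a_{1:t-1})$. This is ordinary public randomization. A \emph{tail device} may also let $\kappa_t$ depend on $x$, provided that changing finitely many types leaves $\kappa_t$ unchanged. The public history is $h_t=(z_{1:t},a_{1:t-1})$, and a strategy has the form $g^i_t(\cdot|h_t,x^i)$.

\section{Structural results}
\label{sec:struct}

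\subsection{Common agent approach}
Following~\cite{NMT}, call $\gamma^j_t(\cdot|\xi)=g^j_t(\cdot|h_t,\xi)$ the \emph{prescription} of player $j$. Put
\[
\cH_t=\sigma(z_{1:t},a_{1:t}),\qquad \pi_{t+1}=P(x\in\cdot\,|\cH_t),\qquad \ell^j_t(\xi)=\prod_{s<t}\gamma^j_s(a^j_s|\xi).
\]
Signaling changes the fields of the common belief but not its potentials.

\begin{lemma}\label{lem:gibbs}
Let all prescriptions be strictly positive, and let the device be a public or tail device. For every local $f$ and finite $\Lambda$,
\begin{equation}\label{eq:dlr}
\E[f(x)\,|\,\cH_t,z_{t+1},x^{V\setminus\Lambda}]=\Pi^{\ell_{t+1}}_\Lambda f(x).
\end{equation}
In particular, $\pi_{t+1}$ is almost surely a Gibbs measure with fields $\ell_{t+1}$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:gibbs}. \end{IEEEproof}

\subsection{Stable priors}
A \emph{signaling process} consists of finite action sets, a public device, and strategies with strictly positive prescriptions. It involves no rewards.

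\begin{definition}
The prior $Q$ is \emph{$k$-stable} if, in every signaling process, $\pi_{t+1}$ almost surely has trivial tail for $1\le t\le k$. It is \emph{stable}, or $\infty$-stable, if this holds for all $k$.
\end{definition}

By Lemma~\ref{lem:gibbs}, the requirement at time $t$ is equivalent to
\begin{equation}\label{eq:stable}
\Pi^{\ell_{t+1}}_{\Lambda_n}f(x)\longrightarrow\E[f(x)|\cH_t]\quad\text{in }L^1,\text{ for every local }f.
\end{equation}
Taking one-element action sets shows that a $1$-stable prior has trivial tail.

\section{Repeated games on infinite graphs}
\label{sec:main}

\subsection{Solution concept: PBE}
A device $\kappa$ and a profile $g$ form a \emph{Nash equilibrium} if no player gains by changing her strategy.

To treat deviations, fix numbers $\eta^j_t>0$ with $\sum_{j,t}\eta^j_t\le1/2$. Let $\tP$ be the law of play when, independently, player $j$ \emph{trembles} in period $t$ with probability $\eta^j_t$ and then acts uniformly at random. Almost surely there are finitely many trembles, and each finite pattern of trembles has positive probability. Hence the null sets of $\tP$ do not depend on $\eta$. Below, ``almost every'' refers to $\tP$.

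\begin{definition}
A \emph{PBE} is a pair $(\kappa,g)$ together with beliefs $\mu^i_t(\cdot|h_t,x^i)\in\Delta(\cX^V)$ satisfying two conditions.
\begin{enumerate}
\item \emph{Bayes' rule.} $\mu^i_1$ is the conditional law of $x$ given $(z_1,x^i)$. At almost every $(h_t,x^i)$, if $x\sim\mu^i_t$, the others follow $g$ and player $i$ takes any action, then $\mu^i_{t+1}$ is the conditional law of $x$ given $(a_t,z_{t+1})$.
\item \emph{Sequential rationality.} For all $i,t$ and every strategy $g'$ of player $i$, at almost every $(h_t,x^i)$,
\[
\E^{g,\,\mu^i_t}\Big[\sum_{s\ge t}R^i_s\,\Big|\,h_t,x^i\Big]\ \ge\ \E^{g'g^{-i},\,\mu^i_t}\Big[\sum_{s\ge t}R^i_s\,\Big|\,h_t,x^i\Big].
\]
\end{enumerate}
\end{definition}
The case $t=1$ shows that every PBE is a Nash equilibrium.

\subsection{Existence and nonexistence}
Fix a default action for each player and period. In the \emph{truncated game} $\Gamma_n$, the players of $\Lambda_n$ choose their actions up to period $\min(T,n)$, and all other actions are default. This is a finite game. An \emph{outcome} is the joint law of types and actions.

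\begin{theorem}\label{th:exist}
For every prior $Q$, every game has a PBE with a tail device. Indeed, every weak limit point of sequential equilibrium outcomes of the games $\Gamma_n$ is the outcome of such a PBE. If $Q$ is $(T-1)$-stable, both statements hold with a public device.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:exist}. \end{IEEEproof}

\begin{theorem}\label{th:non}
If $Q$ is not $1$-stable, there is a two-period game of bounded range that has no Nash equilibrium with any public device. Consequently, with public devices, the following are equivalent:
\begin{enumerate}
\item $Q$ is $1$-stable;
\item every two-period game has a PBE;
\item every two-period game of bounded range has a Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:non}. \end{IEEEproof}

\subsection{Ising types}
Let $\cX=\{-1,1\}$ and $\psi_{ij}=\exp(\beta x^ix^j)$ with $\beta>0$. Let $\mu^+$ and $\mu^-$ be the limits of the zero-field measures with plus and minus boundary conditions. The \emph{symmetric prior} is $\frac12(\mu^++\mu^-)$. On a tree, the \emph{broadcast prior} gives a root a uniform type, and each child copies its parent with probability $(1+\tanh\beta)/2$, independently.

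\begin{theorem}\label{th:ising}
In each case below, if the stated condition holds, then every game, of finite or infinite horizon, has a PBE with a public device. If it fails, then some two-period game of bounded range has no Nash equilibrium with any public device.
\begin{enumerate}
\item[(a)] For the symmetric prior on any $G$, the condition is $\mu^+=\mu^-$. On $\Z^d$, $d\ge2$, this means $\beta\le\beta_c(d)$, the critical inverse temperature.
\item[(b)] For the broadcast prior on the $d$-regular tree, $d\ge3$, the condition is $(d-1)\tanh^2\beta\le1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:ising}. \end{IEEEproof}

The game of Theorem~\ref{th:non} relies on exact indifferences. The next result shows that nonexistence can be robust. Attach to $\Z^2$ a ray $w_1,w_2,\ldots$, with $w_n$ adjacent to $w_{n+1}$ and to $(n,0)$. Give $\Z^2$ the symmetric prior, and give the ray independent uniform types.

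\begin{theorem}\label{th:robust}
On this graph, if $\beta>\beta_c(2)$, there are a two-period game of bounded range and $\varepsilon>0$ with the following property. No game with the same action sets, and with all rewards uniformly within $\varepsilon$ of the given ones, has a Nash equilibrium with a public device. If $\beta\le\beta_c(2)$, every game has a PBE with a public device.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:robust}. \end{IEEEproof}

\section{Remarks}
\label{sec:rem}

\begin{remark}
\underline{Idea of the counterexample}: One player can disclose her type to a guesser. The value of doing so is high when distant players are silent and low when they disclose. A high value turns on a trigger, and any positive trigger probability is amplified until all distant players disclose. A low value turns the trigger off, and then they are all silent. In a truncated game the amplification can stop partway at the boundary. The infinite graph has no such intermediate state.
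\end{remark}

\begin{remark}
Stability does not require uniqueness of the Gibbs measure. On the $d$-regular tree, uniqueness fails once $(d-1)\tanh\beta>1$~\cite[Ch.~12]{Ge}. Theorem~\ref{th:ising}(b) gives equilibria strictly beyond that point.
\end{remark}

\begin{remark}
Short-range dependence does not imply stability. Here is a tree version of the example in~\cite{RvH}. On a rooted $d$-regular tree, $d\ge3$, let $\sigma^i$ be independent uniform signs. Let $y^i$ be the product of $\sigma^i$ and its parent's sign, flipped with a small positive probability, and let $y$ be uniform at the root. The types $x^i=(\sigma^i,y^i)$ form a positive Markov random field, and sets at distance greater than two are independent. Let each player announce a slightly noisy copy $Y^i$ of $y^i$. Given $Y$, multiply $\sigma^i$ by the signs $Y^j$ of the non-root vertices on the path from the root to $i$. The result is a broadcast process whose edge correlation is close to one, so it has nontrivial tail~\cite{EKPS}. Theorem~\ref{th:non} therefore applies to this prior.
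\end{remark}

\begin{remark}
For general priors and $T\ge3$, we show that $(T-1)$-stability is sufficient, but not that it is necessary. The equilibria of Theorem~\ref{th:exist} need not be structured in the sense of~\cite{Va}, and we give no algorithm for them. The negative results concern exact equilibria. They do not exclude profiles in which each player's ex ante gain from deviating is small.
\end{remark}

\section{Conclusion}
\label{sec:concl}
For positive Markov random field types on an infinite graph, information about tail events is the only obstruction to the existence of equilibria with public randomization. This yields an exact criterion for two-period games, and exact thresholds for the symmetric Ising prior and the broadcast prior on regular trees. Two questions remain: whether stability is necessary for longer horizons, and whether nonexistence can be robust on the undecorated lattice or tree.

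\appendices

\section{(Proof of Lemma~\ref{lem:gibbs})}
\label{app:gibbs}
We show by induction that $x$ has law $\Pi^{\ell_t}_\Lambda$ given $(h_t,x^{V\setminus\Lambda})$. This holds for $t=1$, since the kernel of $z_1$ does not depend on $x^\Lambda$.

Assume it for $t$. The actions $a_t^{V\setminus\Lambda}$ are drawn from a kernel that does not depend on $x^\Lambda$, so conditioning on them changes nothing. Conditioning on the finitely many actions $a^\Lambda_t$ multiplies the weights by $\prod_{j\in\Lambda}\gamma^j_t(a^j_t|x^j)$. The kernel of $z_{t+1}$ again does not depend on $x^\Lambda$. This proves~\eqref{eq:dlr}.

The right side of~\eqref{eq:dlr} does not involve $z_{t+1}$. Applying it to all finite $\Lambda$ and all cylinder indicators $f$ gives the last claim.\hfill$\blacksquare$

\section{(Proof of Theorem~\ref{th:exist})}
\label{app:exist}

\emph{Step 1: the limit.}
Each $\Gamma_n$ has a sequential equilibrium~\cite{KW}; take any one. Its beliefs are limits of Bayesian beliefs under completely mixed strategies. Along a subsequence, the normalized likelihoods of player $j$'s past actions converge to a vector $b^j_t\in\Delta(\cX)$, which is a function of the past actions in $\Lambda_n$. The finite marginals of $Q$ have full support, so the belief of player $i$ is
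\begin{equation}\label{eq:kw}
\text{proportional to}\quad Q(dx|x^i)\prod_{j\in\Lambda_n\setminus\{i\}}b^j_t(x^j).
\end{equation}
Moreover $b^j_1$ is uniform, and
\begin{equation}\label{eq:b}
b^j_t(\xi)\gamma^j_t(a^j_t|\xi)=b^j_{t+1}(\xi)\sum_{\xi'}b^j_t(\xi')\gamma^j_t(a^j_t|\xi').
\end{equation}
For $j\notin\Lambda_n$ or $t>n$, let $\gamma^j_t$ be the default action and put $b^j_{t+1}=b^j_t$, again starting from the uniform vector. Then~\eqref{eq:b} holds for all $j$ and $t$.

Let $z_t=(\gamma_t,b_t)$, which lies in a compact metrizable space. Write $\tg^j_t=(1-\eta^j_t)\gamma^j_t+\eta^j_t\,\mathrm{unif}$, and let $\tl$ be the corresponding fields. Let $\tP_n$ be the law of $(x,z_1,a_1,z_2,\ldots)$ when all players in $V$ use $\tg$. Any subsequence has a further subsequence along which $\tP_n$ converges weakly to some $\tP$.

The following properties hold under each $\tP_n$.
\begin{enumerate}
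\item[(i)] $x\sim Q$, and $z_1$ is deterministic.
\item[(ii)] Given $(x,h_t)$, the actions $a^j_t$ are independent with laws $\tg^j_t(\cdot|x^j)$.
\item[(iii)] Equation~\eqref{eq:b} holds almost surely.
\item[(iv)] Equation~\eqref{eq:dlr} holds with the fields $\tl$.
\end{enumerate}
They all pass to $\tP$. This is clear for (i) and (iii), and (ii) is a family of equalities between expectations of continuous functions. So is (iv): it says that $f-\Pi^{\tl_{t+1}}_\Lambda f$ is orthogonal to all continuous functions of $(h_{t+1},x^{V\setminus\Lambda})$. Here $\Pi^{\tl_{t+1}}_\Lambda f$ is continuous, because $G$ is locally finite and each $\tl^j_{t+1}$ is bounded away from zero.

\emph{Step 2: the device.}
Let $\kappa_{t+1}$ be a conditional law of $z_{t+1}$ given $(\cH_t,x)$ under $\tP$. By (iv), $z_{t+1}$ and $x^\Lambda$ are conditionally independent given $(\cH_t,x^{V\setminus\Lambda})$, and $x^\Lambda$ has full conditional support. So, almost surely, $\kappa_{t+1}$ is unchanged by all of the countably many finite modifications of $x$. The set on which this holds is measurable and invariant under finite modifications. Making $\kappa_{t+1}$ constant outside it gives a tail device.

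Suppose now that $Q$ is $(T-1)$-stable. We show by induction that $z_{t+1}$ is independent of $x$ given $\cH_t$, for $1\le t<T$. If this holds at earlier times, then by (i) and (ii) the first $t$ periods of $\tP$ form a signaling process. By (iv),
\[
\tilde\E[f|\cH_t,z_{t+1}]=\tilde\E\big[\Pi^{\tl_{t+1}}_{\Lambda_k}f\,\big|\,\cH_t,z_{t+1}\big].
\]
By~\eqref{eq:stable}, the right side tends to $\tilde\E[f|\cH_t]$ as $k\to\infty$. This is the required independence, so $\kappa$ can be chosen to be a public device.

In either case, let $g^i_t$ play the prescription $\gamma^i_t$ announced in $z_t$. Then $\tP$ is the trembling law of $(\kappa,g)$.

\emph{Step 3: removing trembles.}
Put
\[
r^j_s=\frac{(1-\eta^j_s)\gamma^j_s(a^j_s|x^j)}{\tg^j_s(a^j_s|x^j)}\in[0,1],\qquad N_J=\prod_{(j,s)\in J}r^j_s,
\]
where $J$ is any set of player--period pairs. Under $\tP_n$ and under $\tP$, $N_J$ is the conditional probability, given $(x,z,a)$, that no tremble occurs in $J$. Hence $N_J/\prod_J(1-\eta^j_s)$ is the density of the law in which the pairs in $J$ do not tremble.

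Each $r^j_s$ is continuous. Dropping factors from $N_J$ changes it in $L^1$ by at most the sum of the dropped $\eta^j_s$, uniformly in $n$. Therefore
\begin{equation}\label{eq:conv}
\tilde\E_n[N_J\,\Phi]\longrightarrow\tilde\E[N_J\,\Phi]\qquad\text{for every continuous }\Phi.
\end{equation}
Taking $J$ to be all pairs shows that the equilibrium outcomes of $\Gamma_n$ converge, along the subsequence, to the outcome of $(\kappa,g)$.

\emph{Step 4: beliefs.}
Fix $i$. For finite $\Lambda\ni i$, define the bounded weight
\[
w_{t,\Lambda}=\prod_{j\in\Lambda\setminus\{i\}}\frac{b^j_t(x^j)}{\tl^j_t(x^j)}\ \prod_{j\notin\Lambda}\prod_{s<t}r^j_s .
\]
By~\eqref{eq:b}, $\prod_{s<t}r^j_s$ is a multiple of $b^j_t(x^j)/\tl^j_t(x^j)$, with a nonnegative factor that depends only on $h_t$. So $w_{t,\Lambda}$ is such a multiple of $w_{t,\Lambda'}$ whenever $\Lambda\subset\Lambda'$.

Call $\Lambda$ \emph{good} at $(h_t,x^i)$ if $\tilde\E[w_{t,\Lambda}|h_t,x^i]>0$. For good $\Lambda$, set
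\[
\mu^i_t(dx|h_t,x^i)\ \propto\ w_{t,\Lambda}\,\tP(dx|h_t,x^i).
\]
Comparing two good sets with their union shows that this does not depend on $\Lambda$.

A good set exists almost surely. Indeed, some finite $\Lambda\ni i$ contains all players who trembled, and on that event the second product in $w_{t,\Lambda}$ is almost surely positive. That product does not involve $x^\Lambda$. By Lemma~\ref{lem:gibbs}, $x^{\Lambda\setminus\{i\}}$ has full support given $h_t$ and the remaining types. So the first product has positive conditional expectation, and $\Lambda$ is almost surely good on that event.

We check Bayes' rule. It is clear for $t=1$. Let $\Lambda$ be good at $(h_t,x^i)$, draw $x\sim\mu^i_t$, and let the others use $\gamma_t$. Relative to $\tP(\cdot|h_t,x^i,a^i_t)$, the resulting law has density proportional to $w_{t,\Lambda}\prod_{j\ne i}r^j_t$. By~\eqref{eq:b}, this is $w_{t+1,\Lambda}$ times a function of $(h_t,a_t)$. Conditioning on $(a_t,z_{t+1})$ therefore gives $\mu^i_{t+1}$.

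\emph{Step 5: sequential rationality.}
Let $g'$ differ from $g^i$ only in periods $t,\ldots,t'$, with $t'$ finite. Let $J$ contain all pairs $(j,s)$ with $s\ge t$, except $(i,t),\ldots,(i,t')$. Put
\[
U=\sum_{s\ge t}R^i_s,\qquad M(g')=N_J\prod_{s=t}^{t'}\frac{g'_s(a^i_s|h_s,x^i)}{\tg^i_s(a^i_s|x^i)}.
\]
The function $U$ is continuous. Up to a positive constant independent of $g'$, $M(g')$ is the density of the continuation under $(g',g^{-i})$, given $(h_t,x)$. For bounded $\varphi(h_t,x^i)\ge0$, consider
\[
I=\varphi\,w_{t,\Lambda}\,\big(M(g')-M(g^i)\big)\,U.
\]
Under $\tP_n$, reweighting the conditional law of $x$ by $w_{t,\Lambda}$ gives a nonnegative multiple of the belief~\eqref{eq:kw}. If $i\in\Lambda_n$ and $t'\le n$, then $g'$ induces a continuation strategy in $\Gamma_n$, and it has no effect after period $n$. Sequential rationality in $\Gamma_n$ gives $\tilde\E_n[I]\le0$.

If $\varphi$ and $g'$ are continuous, \eqref{eq:conv} yields $\tilde\E[I]\le0$. Bounded measurable $\varphi\ge0$ and simplex-valued $g'_s$ can be approximated in $L^1(\tP)$ by continuous functions of the same kind. All factors in $I$ are bounded, so the inequality extends to them.

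Since $\varphi$ is arbitrary, $g'$ gains nothing under $\mu^i_t$ at almost every point where $\Lambda$ is good. There are countably many $\Lambda$, so this holds almost everywhere. Finally, ending an arbitrary deviation after period $t'$ changes its payoff by at most $2\sum_{s>t'}\|R^i_s\|_\infty$, which tends to zero.\hfill$\blacksquare$

\section{(Proof of Theorem~\ref{th:non})}
\label{app:non}
The equivalence follows from the first statement and Theorem~\ref{th:exist}. Suppose $Q$ is not $1$-stable. After conditioning on $z_1$, we have strictly positive channels $K^j(\cdot|x^j)$ with finite alphabets. Their outputs $Y=(Y^j)$ are independent given $x$, and $P(x\in\cdot\,|Y)$ has nontrivial tail with positive probability.

\emph{Step 1: a decision for which the tail matters.}
Enumerate $V=\{v_1,v_2,\ldots\}$. Let $\nu$ be a Gibbs measure and $B$ a tail event with $0<\nu(B)<1$. The Gibbs kernels are positive, so $0<\nu(B|x^{v_1},\ldots,x^{v_4})<1$. On the other hand, $\nu(B|x^{v_1},\ldots,x^{v_k})\to1_B$. So for some $k\ge5$, $B$ and $x^{v_k}$ are not conditionally independent given $x^{v_1},\ldots,x^{v_{k-1}}$.

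Apply this to $\nu=P(\cdot|Y)$. A single $k$ works with positive probability. Put $D=\{v_1,\ldots,v_{k-1}\}$, $c=v_k$, and
\[
\cG=\sigma(Y,x^D),\qquad \cG_n=\sigma(Y,x^D,x^{V\setminus\Lambda_n}).
\]
Let $p$ and $p_n$ be the conditional laws of $x^c$ given $\cG$ and $\cG_n$. By backward martingale convergence, $\E|p_n-p|^2$ decreases to some $\delta>0$.

Choose a finite set $\mathcal P\subset\Delta(\cX)$ that contains the point masses and is within squared distance $\delta/2$ of every point of $\Delta(\cX)$. A guess $q\in\mathcal P$ has loss $\frac12|q-1_{x^c}|^2\in[0,1]$. For a $\sigma$-field $\mathcal F$ with posterior $p_{\mathcal F}$, the least expected loss is
\[
L(\mathcal F)=\tfrac12\E\big(1-|p_{\mathcal F}|^2\big)+\tfrac12\E\,\mathrm{dist}(p_{\mathcal F},\mathcal P)^2 .
\]
Hence $L(\cG)-L(\cG_n)\ge\delta/4$. With $\rho=L(\cG)-\delta/8$,
\begin{equation}\label{eq:gap}
L(\cG)>\rho>L(\cG_n)\qquad\text{for all }n.
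\end{equation}

\emph{Step 2: conventions.}
Pick distinct $u_1,\ldots,u_4\in D$, and put $W=V\setminus(D\cup\{c\})$. In period 2, only $u_4$ has a choice. She picks a guess, and both she and $c$ receive the \emph{score}, one minus the loss. All other second-period rewards are zero.

For $j\ne i$ and a set $S$ of actions of $j$, the function
\[
1\{x^j=\xi,\ a^j_1\in S\}\big/Q(x^j=\xi|x^i)
\]
has conditional mean $\gamma^j_1(S|\xi)$ given $(z_1,x^i,a^i_1)$. So we may specify the expected first-period reward of each type and action of $i$ as any affine function of the prescriptions of finitely many \emph{other} players.

A first-period action will be a finite tuple of components, and the reward a sum of one term per component. A \emph{switch} is a binary component. It pays zero when off, and a type-independent affine \emph{gain} when on. Its \emph{level} is the probability that it is on, averaged uniformly over its owner's types.

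Suppose the game defined below has a Nash equilibrium. Fix a value of $z_1$ outside a null set, and drop the time index from prescriptions. For each type of each player other than $c$, every component maximizes its own term. This includes $u_4$, whose first action does not affect what she learns about $x$. Her guess must also be optimal almost surely. In particular, every switch satisfies
\begin{equation}\label{eq:switch}
\text{level}>0\ \Rightarrow\ \text{gain}\ge0,\qquad\quad\text{level}<1\ \Rightarrow\ \text{gain}\le0 .
\end{equation}

\emph{Step 3: the background signals.}
Each player in $D$ has a component in $\cX$ that pays $1$ if it equals her type and $0$ otherwise. So $x^D$ becomes public.

The vertices of $G$ can be split into pairs at distance at most two. In a finite tree of even order, pair a deepest leaf with a sibling if it has one, and otherwise with its parent; remove the pair and repeat. Apply this to spanning trees of an exhaustion of $G$ by connected sets of even size, and take a pointwise limit.

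Keep the pairs that lie inside $W$. Pair each of the finitely many remaining players of $W$ with $u_1$, who uses a separate component and the uniform channel for each of them. Appending independent uniform letters, we may assume that the two channels of a pair $(v,w)$ have the same alphabet. Both players get a component in this alphabet. For letter $y$, type $\xi$ of $v$ and type $\xi$ of $w$ receive respectively
\[
\gamma^w(y|\xi)-K^w(y|\xi)\qquad\text{and}\qquad K^v(y|\xi)-\gamma^v(y|\xi),
\]
where $\gamma$ denotes the marginal prescription of this component.

Fix $\xi$, and let $e^v=\gamma^v(\cdot|\xi)-K^v(\cdot|\xi)$ and $e^w=\gamma^w(\cdot|\xi)-K^w(\cdot|\xi)$. The deviations to $K^v$ and $K^w$ give $\langle e^v,e^w\rangle\ge0$ and $\langle e^v,e^w\rangle\le0$. So the completely mixed $K^v(\cdot|\xi)$ is also a best reply. Then $e^w$ is a constant vector, and it is zero because its entries sum to zero. Likewise $e^v=0$. Thus these components reproduce the signals $Y^W$.

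\emph{Step 4: measuring the guesser's loss.}
The whole action of $c$ is a pair $m=(y,e)$, where $y$ is a letter of $K^c$ and $e\in\cX\cup\{\emptyset\}$. Define a target prescription by
\[
\tau((y,\xi)|\xi)=\tau((y,\emptyset)|\xi)=\tfrac12K^c(y|\xi),
\]
and $\tau=0$ otherwise. For each $(\xi,m)$, player $u_1$ has a switch with gain $\gamma^c(m|\xi)-\tau(m|\xi)$ and level $\lambda_{\xi,m}$. Type $\xi$ of $c$ receives $-2\lambda_{\xi,m}$ for action $m$.

Suppose $\gamma^c(\cdot|\xi)\ne\tau(\cdot|\xi)$. Then some $m$ is overplayed and some $m'$ is underplayed, so $\lambda_{\xi,m}=1$ and $\lambda_{\xi,m'}=0$. Moving from $m$ to $m'$ gains at least $2-1>0$, a contradiction. Hence $\gamma^c=\tau$. That is, $c$ sends $Y^c$, and discloses her type according to an independent fair coin.

Type $\xi$ is therefore indifferent between $(y,\xi)$ and $(y,\emptyset)$. Averaging these indifferences shows that
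\[
\Theta:=2\sum_{\xi,y}Q(x^c=\xi)K^c(y|\xi)\big(\lambda_{\xi,(y,\xi)}-\lambda_{\xi,(y,\emptyset)}\big)
\]
equals the expected score with disclosure minus the expected score without it. The former is $1$. So
\begin{equation}\label{eq:theta}
\Theta=L(\mathcal F),
\end{equation}
where $\mathcal F$ is generated by $Y^c$ and the first-period actions of all players other than $c$. These actions include the guesser's own type, and $z_2$ adds no information about $x$.

Give $u_3$ a switch, the \emph{trigger}, with gain $\Theta-\rho$ and level $S_0$.

\emph{Step 5: amplification.}
The \emph{depth} of $v\in W$ is its distance from $D\cup\{c\}$. If the depth is at least two, let $v'$ be a neighbor of smaller depth. If it is one, let $v'=u_1$. Put $u_1'=u_2$ and $S_{u_1}=S_0$.

For each $v\in W$, introduce three switches owned by the distinct players $v,v',v''$. Call their levels $s_1,s_2,s_3$, and put $S_v=s_1+s_2+s_3$. Their gains are
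\[
4S_{v'}+s_3-2s_2,\qquad s_1-2s_3,\qquad s_2-2s_1 .
\]
Each gain involves only switches of other players, and each player owns finitely many switches. We claim that
\begin{equation}\label{eq:amp}
S_v\ge\min(1,2S_{v'}),\qquad\text{and}\qquad S_{v'}=0\ \Rightarrow\ S_v=0.
\end{equation}
For the first part, either $s_1=1$, or~\eqref{eq:switch} gives $s_2\ge2S_{v'}$.

For the second part, the gains are $s_{k-1}-2s_{k+1}$, with indices modulo three. Suppose $s_k>0=s_{k-1}$. Then switch $k+1$ has gain $s_k>0$, so $s_{k+1}=1$. Switch $k$ then has negative gain, contradicting $s_k>0$. So if one level is positive, all three are. All three gains are then nonnegative, although they sum to $-S_v<0$. This proves~\eqref{eq:amp}.

Finally, each $v\in W$ has a \emph{disclosure} component in $\cX\cup\{\emptyset\}$. It pays $0$ for $\emptyset$, $S_{v'}-\frac12$ for her true type, and $-1$ otherwise. This completes the game. Apart from finitely many players, each reward involves only players within distance three. So the range is bounded.

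\emph{Step 6: the contradiction.}
Suppose $S_0=0$. By~\eqref{eq:amp}, every $S_v$ is zero. So every switch owned by a player of $W$ is off for all types, and no such player discloses. The actions of the players in $D$ reveal $x^D$ and nothing more about $x$. By~\eqref{eq:theta} and~\eqref{eq:gap}, $\Theta=L(\cG)>\rho$. This forces $S_0=1$.

Suppose $S_0>0$. By~\eqref{eq:amp}, $S_v\ge1$ at all sufficiently large depths. So all but finitely many players disclose their types. The guesser sees $x^D$, $Y^{V\setminus D}$ and $x^{V\setminus\Lambda_n}$ for some $n$, and $Y^D$ is irrelevant given $x^D$. Hence $\Theta\le L(\cG_n)<\rho$. This forces $S_0=0$.

Both cases are impossible.\hfill$\blacksquare$

\section{(Proof of Theorem~\ref{th:ising})}
\label{app:ising}
By Theorems~\ref{th:exist} and~\ref{th:non}, it suffices to show that $Q$ is stable when the condition holds, and has nontrivial tail when it fails.

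\emph{Part (a).}
If $\mu^+\ne\mu^-$, then $Q$ is not extreme, so its tail is nontrivial.

Suppose $\mu^+=\mu^-$. We use the following case of~\cite[Theorem~1.1]{DSS}. In a finite ferromagnetic Ising model with arbitrary real external fields, the difference between the mean spin at a vertex under plus and under minus boundary conditions is at most the same difference with zero fields.

Let $\Lambda\uparrow V$. For any fields, the plus and minus states then have the same mean at each vertex. Every Gibbs measure lies stochastically between these two states~\cite{GHM}, so there is only one. It is extreme, and Lemma~\ref{lem:gibbs} gives stability.

On $\Z^d$, $\mu^+=\mu^-$ holds for $\beta<\beta_c$ and fails for $\beta>\beta_c$, by the definition of $\beta_c$. It holds at $\beta_c$ by~\cite{Ya} for $d=2$ and by~\cite{ADS} for $d\ge3$.

\emph{Part (b).}
Put $\theta=\tanh\beta$. If $(d-1)\theta^2>1$, the broadcast prior has nontrivial tail~\cite{BRZ,EKPS}. Assume $(d-1)\theta^2\le1$.

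Let $\mathcal M$ be the class of measures whose marginal on every finite subtree $S$ is proportional to
\[
\prod_{uv\in E,\ u,v\in S}e^{\beta x^ux^v}\prod_{v\in S}f_v(x^v)
\]
for some $f_v\in\Delta(\cX)$, which may depend on $S$. This class contains $Q$. It is closed under weak limits, by compactness of the $f_v$. It is also closed under reweighting by a nonnegative function of one spin with positive mean, because summing out a leaf preserves the product form.

By martingale convergence, $\pi_{t+1}$ is almost surely the weak limit of $\pi_t$ reweighted by the likelihoods of $a_t^{\Lambda_n}$. So all common beliefs lie in $\mathcal M$. It remains to show that every $\nu\in\mathcal M$ has trivial tail.

Root the tree at any vertex $o$. On the ball of radius $n$, $\nu$ is a Markov chain from the root. Its kernel from a parent spin $s$ to a child spin $y$ is proportional to $e^{\beta sy}f(y)$, for some $f\ge0$. Write the rows of this kernel as $(1-a,a)$ and $(b,1-b)$, and put
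\[
A=\sqrt{(1-a)(1-b)},\quad B=\sqrt{ab},\quad C=\sqrt{(1-a)b},\quad C'=\sqrt{a(1-b)}.
\]
Then $A=e^{2\beta}B$, and $A+B\le1$ by Cauchy--Schwarz. So $\omega:=(A-B)^2=\theta^2(A+B)^2\le\theta^2$. Expanding the squares gives $(C+C')^2=1-\omega$.

Let $P^\pm_v$ be the law, generated by these kernels, of the depth-$n$ spins below $v$ when $x^v=\pm1$. Put $F_v=\sum\sqrt{P^+_vP^-_v}$. For a child $u$ of $v$, we have pointwise
\[
\big((1-a)P^+_u+aP^-_u\big)\big(bP^+_u+(1-b)P^-_u\big)=(CP^+_u+C'P^-_u)^2+\omega P^+_uP^-_u .
\]
Take square roots and sum. By Minkowski's inequality, the sum is at least $\sqrt{1-\omega+\omega F_u^2}$. The branches below $v$ are conditionally independent, so $F_v$ is the product of these sums. Therefore
\[
1-F_v^2\ \le\ 1-\prod_{u\text{ child of }v}\big(1-\theta^2(1-F_u^2)\big),
\]
with $F_v=0$ at depth $n$.

This is the recursion for bond percolation with parameter $\theta^2$. Hence $1-F_o^2$ is at most the probability that the cluster of $o$ reaches depth $n$. That probability tends to zero when $(d-1)\theta^2\le1$, including the critical case.

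The total variation distance between $P^+_o$ and $P^-_o$ is at most $\sqrt{1-F_o^2}$. Deeper spins depend on $x^o$ only through the spins at depth $n$. So every tail event is independent of $x^o$.

Conditioning on finitely many spins keeps $\nu$ in $\mathcal M$, and $o$ was arbitrary. By induction, a tail event is independent of every finite family of spins. It therefore has probability zero or one.\hfill$\blacksquare$

\section{(Proof of Theorem~\ref{th:robust})}
\label{app:robust}
The ray is uncoupled from the lattice. So for $\beta\le\beta_c(2)$ the Gibbs measure is unique for all fields, by Appendix~\ref{app:ising}, and Theorem~\ref{th:exist} applies.

Let $\beta>\beta_c(2)$, and let $m^*>0$ be the mean spin under $\mu^+$. The measures $\mu^\pm$ are translation invariant with trivial tail, hence ergodic along the axis. So the average of the types at $(n,0)$, $n\ge n_0$, converges to $\pm m^*$ and reveals the phase.

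\emph{The game.}
We use the conventions of Appendix~\ref{app:non}. Let $c$ be the origin. In period 2, $w_3$ guesses $x^c$, and both she and $c$ score $1$ if the guess is right and $0$ otherwise. Use Step~4 of that appendix with a one-letter channel $K^c$, and with $w_2$ owning the switches $\lambda$. Put $\rho=\frac12-\frac14m^*$.

Each $w_n$ owns a switch with level $p_n$. Its gain is $\Theta-\rho$ for $n=1$, and $1-2q_n$ for $n\ge2$. Here $q_n$ is the level of a switch owned by $w_{n+1}$, with gain $p_n-3p_{n-1}+1$. For $n\ge1$, player $(n,0)$ has a disclosure component paying $0$ for $\emptyset$, $p_n-\frac34$ for her true type, and $-1$ otherwise. All other action sets are singletons.

Perturb the rewards by at most a small $\varepsilon$. Suppose there is an equilibrium, and fix $z_1$ outside a null set. For players other than $c$, every component in use is within $4\varepsilon$ of maximizing its unperturbed term. So~\eqref{eq:switch} holds with slack $4\varepsilon$.

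\emph{Two possible cases.}
If $p_{n-1}=0$, then $q_n=1$ and $p_n=0$. If $p_{n-1}\ge0.7$, then $q_n=0$ and $p_n=1$. If player $(n,0)$ does not surely play $\emptyset$, then $p_n\ge\frac34-4\varepsilon\ge0.7$. In that event all later levels equal one, and all later players on the axis disclose truthfully. So either
\begin{enumerate}
\item[(A)] no player $(n,0)$ with $n\ge1$ ever discloses, or
\item[(B)] all but finitely many of them surely do.
\end{enumerate}
Let $L$ be the guesser's least error probability without the action of $c$. In case (A), $L=\frac12$, since the types on the ray are independent of the lattice. In case (B), she knows the phase, so $L\le\frac12(1-m^*)$.

\emph{The measurement.}
Player $c$ has three actions. Suppose some entry of $\gamma^c(\cdot|\xi)-\tau(\cdot|\xi)$ exceeds $8\varepsilon$ in absolute value. Then one entry exceeds $4\varepsilon$ and another is below $-4\varepsilon$. The corresponding levels $\lambda$ are $1$ and $0$, and $c$ gains at least $1-4\varepsilon$ by moving between these actions. So $\gamma^c$ is within $8\varepsilon$ of $\tau$.

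Each type of $c$ therefore uses both silence and truthful disclosure. It is indifferent between them up to $4\varepsilon$ in the unperturbed rewards. Replacing $\gamma^c$ by $\tau$ changes the law of play by $O(\varepsilon)$ in total variation, so the guesser's rule is $O(\varepsilon)$-optimal under $\tau$. As in~\eqref{eq:theta}, we get $\Theta=L+O(\varepsilon)$, with an absolute constant.

Take $\varepsilon$ small compared with $m^*$. In case (A), $\Theta-\rho>4\varepsilon$. Then every $p_n$ equals one and the axis discloses, contradicting (A). In case (B), $\Theta-\rho<-4\varepsilon$. Then every $p_n$ is zero and the axis is silent, contradicting (B).\hfill$\blacksquare$

\end{document}
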